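# Noisy Accelerated Gradient Descent Escapes Saddle Points Without Safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Netrapalli and Jordan showed that a variant of Nesterov's accelerated gradient descent (AGD) visits an $\epsilon$-second-order stationary point within $O(\epsilon^{-7/4}\log^6(d/\epsilon))$ iterations. Their method and its successors monitor the trajectory and intervene, by resetting the momentum or by exploiting negative curvature. We prove that no intervention is needed. AGD with constant parameters, an exponentially distributed look-ahead and Gaussian gradient noise needs $O(\epsilon^{-7/4}\log^2 d)$ iterations, and *most* of its running averages are then $\epsilon$-second-order stationary. The same holds for the iterates themselves with $\log^2(d/\epsilon)$ in place of $\log^2 d$. The bound for the averages persists under minibatching, with $\tilde O(\epsilon^{-7/2})$ samples, each used once. The main tool is a second Hamiltonian, which controls the *direction* of the difference between two coupled runs.

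## 1 Introduction

A small gradient says little in nonconvex optimization, because saddle points also have small gradients. The usual stronger target is a second-order stationary point, where the Hessian is nearly positive semidefinite as well. Gradient descent with small random perturbations finds one in $\tilde O(\epsilon^{-2})$ iterations [7].

Jin, Netrapalli and Jordan [8] lowered this to $\tilde O(\epsilon^{-7/4})$ using momentum. At every step their algorithm compares function values to detect nonconvexity. When it finds too much, it discards the momentum and runs a negative curvature exploitation (NCE) step. They asked whether NCE is necessary, and whether their result extends to stochastic gradients.

Li and Lin [10] replaced NCE by a restart test, keeping the sixth power of the logarithm. Hermant et al. [6] removed all tests, but only for first-order stationarity. This leaves the question: **do momentum and noise alone escape saddle points at the accelerated rate?**

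We show that they do, using the following recursion.

> **Algorithm 1: Noisy AGD** $(x_0,\eta,\theta,\sigma)$
>
> Set $v_0=0$. For $t=0,1,\dots$, draw $\tau_t\sim\mathrm{Exp}(1)$ and $\xi_t\sim\mathcal N(0,\sigma^2I)$ independently, and set
> $$\begin{aligned} y_t&=x_t+\tau_tv_t, & g_t&=\nabla f(y_t)+\xi_t,\\ x_{t+1}&=y_t-\eta g_t, & v_{t+1}&=(1-\theta)(v_t-\eta g_t).\end{aligned}$$

With $\tau_t\equiv1$ and $\sigma=0$, this is exactly Nesterov's method. Our results strengthen the main theorem of [8] in four ways.

- **No safeguards.** There is no NCE, restart, clipping, function evaluation or test.
- **Fewer logarithms.** The factor $\log^6(d/\epsilon)$ becomes $\log^2(d/\epsilon)$ for the iterates and $\log^2d$ for their running averages.
- **Most iterates are good.** An iterate chosen at random is second-order stationary, whereas [8] guarantees one such iterate.
- **Stochastic gradients.** The iteration bound holds with fresh minibatches.

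### 1.1 Related Work

| Guarantee | Algorithm | Iterations | Control mechanism |
|---|---|---|---|
| First-order | Li and Lin [10] | $O(\epsilon^{-7/4})$ | restart test |
| | Ushiyama and Sato [14] | $O(\epsilon^{-7/4})$ | velocity control |
| | Hermant et al. [6] | $O(\epsilon^{-7/4})$ | none |
| Second-order | Agarwal et al. [1], Carmon et al. [2] | $O(\epsilon^{-7/4}\log\frac d\epsilon)$ | Hessian-vector inner solver |
| | Zhang and Li [15] | $\tilde O(\epsilon^{-7/4}\log d)$ | curvature search, NCE |
| | Jin, Netrapalli and Jordan [8] | $O(\epsilon^{-7/4}\log^6\frac d\epsilon)$ | NCE, gradient test |
| | Li and Lin [10] | $O(\epsilon^{-7/4}\log^6\frac d\epsilon)$ | restart and gradient tests |
| | **This work** | $O(\epsilon^{-7/4}\log^2d)$ | **none** |

*Table 1: Complexity at constant success probability.*

**Second-order stationarity.** The exponent $7/4$ is optimal in high dimension, even for first-order points, for both deterministic [18] and randomized [16] methods. To our knowledge, ours is the first second-order guarantee with this exponent for a method without safeguards. It also has the smallest logarithmic factor among accelerated methods that escape by perturbation. We do not improve the query bound for unrestricted algorithms: methods that search explicitly for negative curvature [1, 2, 15] pay one logarithm of the dimension, and we pay two.

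**Momentum without safeguards.** Exponential waiting times come from the continuized acceleration of Even et al. [3]. Zhang and Cutkosky [17] used the same integration-by-parts identity for nonsmooth problems. Okamura, Marumo and Takeda [11] proved the first-order rate for averages of the heavy-ball ODE, and [6] transferred it to a continuized algorithm, explicitly leaving second-order points aside. Our Lemmas 5, 6 and 8 adapt these ideas. The main new step is the escape analysis.

**Stochastic gradients.** SGD reaches second-order points with $\tilde O(\epsilon^{-7/2})$ samples [5], without acceleration in the number of iterations. Variance reduction gives $\tilde O(\epsilon^{-3})$ by evaluating each sample at several points [4]. For first-order points, a bound combining the exponents $7/4$ and $7/2$ appears in [12].

### 1.2 Main Techniques

**Hamiltonian in expectation.** The random look-ahead makes the Hamiltonian of [8] decrease in expectation, up to the injected noise, however nonconvex $f$ is. As in their *improve or localize* principle, this limits how far the iterates can travel.

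**A Hamiltonian for directions.** Following [7, 8], we compare two runs near a saddle point. Those papers freeze the Hessian and treat its variation as an error, which costs several logarithms. We instead split the difference of the runs into a length and a direction, as is classical for Lyapunov exponents [9]. The direction behaves like a momentum method minimizing the Rayleigh quotient on the sphere. Its Hamiltonian increases, in expectation, by at most twice the total variation of the Hessian. The difference therefore keeps growing until one run has travelled a distance of order $\sqrt{\epsilon/\rho}$, with no logarithmic loss in this distance.

**Coupling by adapted shifts.** We separate the runs by shifting the noise slightly over many steps, always along their current difference. A standard relative entropy bound shows that the shifted run has almost the original law. This keeps $\epsilon$ out of the logarithm.

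## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_{\min}$ for the smallest eigenvalue. The symbols $O,\Omega,\Theta$ hide absolute constants only, while $\tilde O$ also hides logarithms.

### 2.2 Nonconvex Setting

Throughout, $f:\mathbb R^d\to\mathbb R$ is bounded below, $\ell$-smooth and $\rho$-Hessian Lipschitz:
$$\|\nabla f(x)-\nabla f(y)\|\le\ell\|x-y\|,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|.$$
A point $x$ is an **$\epsilon$-second-order stationary point** ($\epsilon$-SOSP) if
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}.$$
As in [8], we take $0<\epsilon\le\ell^2/\rho$. Put
$$\gamma=\sqrt{\rho\epsilon},\quad\kappa=\frac\ell\gamma\ge1,\quad\Delta=\max\Big\{f(x_0)-\inf f,\ \sqrt{\epsilon^3/\rho}\Big\},\quad T_\star=\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\ge\sqrt\kappa.$$
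The main theorem of [8] provides one $\epsilon$-SOSP among $O\big(T_\star\log^6\frac{d\ell\Delta}{\rho\epsilon\delta'}\big)$ iterates, with probability $1-\delta'$.

## 3 Main Result

**Setting of hyperparameters.** Given $\delta\in(0,1/2]$, let
$$n=\lceil40\sqrt\kappa\rceil,\qquad\eta=\frac1{20\ell},\qquad\theta=\frac1n,\qquad\sigma=\frac{\delta\epsilon\sqrt n}{d}.\tag{1}$$
These depend neither on $\Delta$ nor on the number of iterations. With $\beta=1-\theta$, define the running averages
$$z_t=\frac1{W_t}\sum_{j<t}\beta^{t-1-j}y_j,\qquad W_t=\sum_{j<t}\beta^j\qquad(t\ge1).$$
They can be updated online and do not affect the recursion.

**Theorem 1.** *There is an absolute constant $C\ge1$ such that Algorithm 1 with parameters (1) satisfies, for every $T\ge1$,*
$$\mathbb E\,\#\{1\le t\le T:\ z_t\text{ is not an }\epsilon\text{-SOSP}\}\le C\Big(\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\log^2\frac d\delta+\delta T\Big).$$

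With less noise, averaging is unnecessary.

**Theorem 2.** *If $\delta$ is replaced by $\delta/n^2$ in (1), then for every $T\ge1$,*
$$\mathbb E\,\#\{1\le t\le T:\ x_t\text{ is not an }\epsilon\text{-SOSP}\}\le C\Big(T_\star\log^2\frac{d\kappa}\delta+\delta T\Big).$$

For the stochastic setting, let $F$ be a random $C^2$ function that is almost surely $\ell$-smooth. Assume that $\mathbb E\nabla F(x)=\nabla f(x)$ and $\mathbb E\|\nabla F(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$. Let $f_t$ be the mean of $B$ fresh independent copies of $F$.

**Theorem 3.** *The bound of Theorem 1 also holds with $g_t=\nabla f_t(y_t)+\xi_t$, provided that, for an absolute constant $C'$,*
$$B\ge C'\Big(\frac{\sigma_g^2}{\delta\epsilon^2\sqrt\kappa}\log^2\frac d\delta+\kappa^3\log^3\frac d\delta\Big).$$

For constant $\delta$, this gives $\tilde O(T_\star)$ iterations and $\tilde O(\Delta\sqrt\rho\,\sigma_g^2\epsilon^{-7/2}+\Delta\ell^{7/2}\rho^{-5/4}\epsilon^{-13/4})$ samples.

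**Output of a second-order stationary point.** The counting bounds give guarantees of the usual form.

**Corollary 4.** *In the setting of Theorem 1 or 3:*

1. *If $T\ge\delta^{-1}T_\star\log^2(d/\delta)$ and $t$ is uniform on $\{1,\dots,T\}$, then $z_t$ is an $\epsilon$-SOSP with probability at least $1-2C\delta$.*
2. *Let $\delta'\in(0,1/2]$. Make $\lceil\log_2(1/\delta')\rceil$ independent runs with $\delta=1/(8C)$ and $T=\lceil8CT_\star\log^2(d/\delta)\rceil$. With probability at least $1-\delta'$, more than half of the $z_t$ in some run are $\epsilon$-SOSPs. The total number of iterations is $O(T_\star\log^2(2d)\log(1/\delta'))$.*

*In the setting of Theorem 2, both statements hold for $x_t$, with $d\kappa$ in place of $d$ inside the logarithms.*

## 4 Overview of Analysis

We treat the three theorems together, taking $f_t=f$ for exact gradients. Let $\mathcal F_t$ be generated by $(\tau_j,f_j,\xi_j)_{j<t}$. Set
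$$\chi=\lceil\log(d/\delta)\rceil+2,\qquad N=\chi n,\qquad R=\frac\gamma{80\rho},\qquad\bar\gamma=\eta\gamma.$$
From (1),
$$\theta\le\tfrac1{40},\qquad80\theta^2\le\bar\gamma\le85\theta^2,\qquad\eta\epsilon=80\bar\gamma R=\Theta(\theta^2R),\qquad T_\star=\Theta\Big(\frac{n\Delta}{\gamma R^2}\Big).\tag{2}$$
The lemmas assume that, for some $\bar\sigma$ and all $x$,
$$\mathbb E\|\nabla f_t(x)-\nabla f(x)\|^2+d\sigma^2\le\bar\sigma^2,\qquad\mathbb E\|\nabla^2f_t(x)-\nabla^2f(x)\|\le\frac\gamma{1600N}.\tag{3}$$
Given $\mathcal F_t$ and $\tau_t$, the total noise $\zeta_t=g_t-\nabla f(y_t)$ then has mean zero and second moment at most $\bar\sigma^2$. We express all counts in terms of
$$Q_T=T_\star+\frac{T\bar\sigma^2}{n\epsilon^2}.$$

### 4.1 Hamiltonian

An iteration consists of a *flight* from $x_t$ to $y_t$, followed by a gradient step. The next lemma lets us offset the change in a potential over the whole flight against its derivative at the endpoint.

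**Lemma 5.** *Let $\tau\sim\mathrm{Exp}(1)$ and $s_*\in(0,\infty]$. Let $\varphi$ be locally Lipschitz on $[0,\infty)$, with $\varphi'\le\psi$ almost everywhere on $[0,s_*)$, where $\psi$ is measurable and polynomially bounded. Suppose an integrable random variable $X$ satisfies*
$$X\le\varphi(\tau)-\psi(\tau)\ \text{ on }\{\tau<s_*\},\qquad X\le\varphi(s_*)\ \text{ on }\{\tau\ge s_*\}.$$
*Then $\mathbb EX\le\varphi(0)$.*

We apply it first to $E_t=f(x_t)+\|v_t\|^2/(2\eta)$.

**Lemma 6 (Hamiltonian).**
$$\mathbb E\Big[E_{t+1}+\frac\theta\eta\|v_{t+1}\|^2+\frac\eta4\|\nabla f(y_t)\|^2\,\Big|\,\mathcal F_t\Big]\le E_t+\eta\bar\sigma^2.$$

### 4.2 Improve or Localize

Define
$$b_t=(1+\tau_t)\|v_t\|+2\|v_{t+1}\|,\qquad\Lambda_{t,k}=\sum_{j=t}^{t+k-1}b_j.$$
We have $y_t-x_t=\tau_tv_t$ and $x_{t+1}-y_t=v_{t+1}/\beta-v_t$. Hence $\Lambda_{t,k}$ bounds the length of the polygonal path $x_t,y_t,x_{t+1},\dots,x_{t+k}$.

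**Corollary 7.** *For all $T,k\ge1$,*
$$\sum_{t<T}\mathbb E\big[b_t^2+n\|\eta\nabla f(y_t)\|^2\big]=O(\theta^2R^2Q_T),\qquad\sum_{t=0}^T\mathbb P(\Lambda_{t,k}\ge R)=O\Big(\frac{k^2}{n^2}Q_{T+k}\Big).$$

### 4.3 Main Framework

It remains to show that a large gradient and negative curvature each force the movement that Corollary 7 limits.

#### 4.3.1 Large Gradient Scenario

The velocity is a weighted sum of past gradients, so slow motion makes $\nabla f(z_t)$ small.

**Lemma 8 (Averages).**
$$\sum_{t=n}^T\mathbb P\big(\|\nabla f(z_t)\|>\epsilon\ \text{ or }\ \|z_t-x_t\|>R\big)=O(Q_T).$$

For the iterates themselves, we must also wait for oscillations to decay.

**Lemma 9 (Iterates).** *Let $N'=\lceil22n\log n\rceil$. Let $\mathcal B_t$ be the event that $\lambda_{\min}(\nabla^2f(x_t))>-\gamma/2$, $\Lambda_{t,N'}<R$ and $\|\nabla f(x_{t+N'})\|>\epsilon$. Then*
$$\sum_{t=0}^T\mathbb P(\mathcal B_t)=O\big(Q_{T+N'}+(T+N')n^2\bar\sigma^2/\epsilon^2\big).$$

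#### 4.3.2 Negative Curvature Scenario

The central lemma assumes nothing about the current gradient or velocity.

**Lemma 10 (Escape).** *If $\lambda_{\min}(\nabla^2f(x_t))\le-\gamma/2$, then $\mathbb P(\Lambda_{t,N}\ge R\mid\mathcal F_t)\ge1/6$.*

To describe the proof, let $a\ne0$ and $w$ be the differences in position and velocity between two runs. Let $H$ be a symmetric matrix, which will be $\eta$ times the mean Hessian between the runs. Define
$$\begin{gathered}r=\|a\|,\quad u=a/r,\quad\omega=\langle u,w\rangle,\quad m=\omega/r,\quad p=w/r-mu,\quad\lambda=u^\top Hu,\\ Y=\lambda-\lambda_{\min}(H)+\|p\|^2,\qquad\psi=2\langle Hu,p\rangle-4m\|p\|^2.\end{gathered}\tag{4}$$
Here $p\perp u$ is the velocity of the direction $u$, and $Y\ge0$ is its Hamiltonian.

During a flight with $H$ fixed, $Y$ changes at rate $\psi$ (Lemma 11). A gradient step changes it by at most $-\psi$ (Lemma 12). By Lemma 5, $Y$ is therefore likely to stay small while both runs move little. While $Y$ is small, $r$ grows geometrically at rate $\Omega(\theta)$. Over $N$ steps, this growth is incompatible with both runs moving little.

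## 5 Conclusions

A fixed momentum recursion escapes saddle points with the optimal exponent and spends most of its time at second-order stationary points, with exact or minibatch gradients. This answers the question of [8] on NCE without substituting another safeguard, and gives a stochastic version of their theorem.

Two questions remain. We do not know whether a recursion of this kind can achieve a single factor of $\log d$. We also do not know whether the batch size in Theorem 3 can be reduced to one by shrinking the step size.

## Appendix A: Proof of Hamiltonian Lemmas

Since $\nabla f$ grows at most linearly, induction shows that $x_t,y_t,v_t$ have finite second moments. In particular, $E_t$ is integrable.

**Proof of Lemma 5.** In both cases,
$$X\le\varphi(0)+\int_0^{\min(\tau,s_*)}\psi(s)\,ds-\psi(\tau)\mathbf 1\{\tau<s_*\}.$$
By Fubini's theorem, the integral and the subtracted term both have mean $\int_0^{s_*}e^{-s}\psi(s)\,ds$. ∎

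**Proof of Lemma 6.** Smoothness and $\eta\ell=1/20$ give
$$f(x_{t+1})+\frac{\|v_t-\eta g_t\|^2}{2\eta}\le f(y_t)+\frac{\|v_t\|^2}{2\eta}-\langle g_t,v_t\rangle-\eta\langle\nabla f(y_t),g_t\rangle+\frac{21\eta}{40}\|g_t\|^2.$$
Because $\beta^{-2}\ge1+2\theta$, the left side is at least $E_{t+1}+\frac\theta\eta\|v_{t+1}\|^2$.

Let $\varphi(s)=f(x_t+sv_t)+\|v_t\|^2/(2\eta)$. Given $\mathcal F_t$ and $\tau_t$, the mean of the right side is at most
$$\varphi(\tau_t)-\varphi'(\tau_t)-\tfrac\eta4\|\nabla f(y_t)\|^2+\eta\bar\sigma^2.$$
Apply Lemma 5 with $\psi=\varphi'$ and $s_*=\infty$. ∎

**Proof of Corollary 7.** Sum Lemma 6, using $E_0=f(x_0)$, $E_T\ge\inf f$ and (2):
$$\sum_{t<T}\mathbb E\Big[\|v_{t+1}\|^2+\frac n4\|\eta\nabla f(y_t)\|^2\Big]\le n\eta\Delta+n\eta^2\bar\sigma^2T=O(\theta^2R^2Q_T).$$
Since $\tau_t$ is independent of $v_t$, we have $\mathbb Eb_t^2\le10\,\mathbb E\|v_t\|^2+8\,\mathbb E\|v_{t+1}\|^2$. This proves the first claim. For the second, sum the inequality
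$$\mathbb P(\Lambda_{t,k}\ge R)\le\frac k{R^2}\sum_{j=t}^{t+k-1}\mathbb Eb_j^2$$
over $t$. Each index $j$ occurs at most $k$ times. ∎

## Appendix B: Proof of Main Result

### B.1 Proof for the large-gradient scenario

**Proof of Lemma 8.** Let $t\ge n$, so that $W_t\ge n/2$. Put
$$\pi_j=\beta^{t-1-j}/W_t,\qquad V_t=\sum_{j<t}\pi_j\|y_j-x_t\|^2.$$
Both $\|z_t-x_t\|^2$ and $\sum_j\pi_j\|y_j-z_t\|^2$ are at most $V_t$.

Unrolling the velocity gives $\sum_j\pi_jg_j=-v_t/(\beta\eta W_t)$. Expand each $\nabla f(y_j)$ around $z_t$. The linear terms cancel in the weighted sum, so
$$\|\nabla f(z_t)\|\le\frac{4\theta}\eta\|v_t\|+\Big\|\sum_{j<t}\pi_j\zeta_j\Big\|+\frac\rho2V_t.$$
Since $\rho R^2/2<\epsilon/3$, the event in the lemma requires that one of the first two terms exceeds $\epsilon/3$, or that $V_t>R^2$. We apply Markov's inequality to each possibility.

- If the first term exceeds $\epsilon/3$, then $b_{t-1}\ge\|v_t\|=\Omega(\theta R)$ by (2). These probabilities sum to $O(Q_T)$ by Corollary 7.
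- The $\zeta_j$ are martingale differences, so the second term has second moment at most $\bar\sigma^2\sum_j\pi_j^2\le2\bar\sigma^2/n$. These probabilities also sum to $O(Q_T)$.
- We have $\|y_{t-k}-x_t\|^2\le k\sum_{j=t-k}^{t-1}b_j^2$ and $\pi_{t-k}\le2\theta\beta^{k-1}$. Therefore
$$\sum_{t=n}^T\mathbb EV_t\le2\theta\sum_{k\ge1}k^2\beta^{k-1}\sum_{j<T}\mathbb Eb_j^2\le\frac4{\theta^2}\sum_{j<T}\mathbb Eb_j^2=O(R^2Q_T).$$

Adding the three bounds proves the lemma. ∎

**Proof of Lemma 9.** Fix $t$, and work on the $\mathcal F_t$-measurable event $\lambda_{\min}(\nabla^2f(x_t))>-\gamma/2$. Let $\mathbb B$ be the open ball of radius $R$ around $x_t$, and let $A=\eta\nabla^2f(x_t)+\bar\gamma I$. Then
$$40\theta^2I\preceq A\preceq I/10,\qquad\|\eta\nabla^2f-A\|=O(\theta^2)\ \text{ on }\mathbb B.$$
Define the quadratic forms
$$\bar\Psi[G,v]=\|G\|^2+v^\top Av,\qquad\Psi[G,v]=\bar\Psi[G,v]+\theta\langle G,v\rangle.$$
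The lower bound on $A$ gives $\theta|\langle G,v\rangle|\le\bar\Psi/12$, so $\Psi$ is positive definite.

*The linearized step.* Consider an iteration $j\ge t$ with $x_j,y_j\in\mathbb B$. Write $G=\eta\nabla f(y_j)$ and $v=v_j$, and evaluate $\Psi,\bar\Psi$ at $[G,v]$. Put $\tilde\Psi=\Psi[(I-A)G,\beta(v-G)]$. Expanding gives
$$\begin{aligned}&\tilde\Psi-\Psi+2\langle G,Av\rangle+\theta v^\top Av\\&\qquad=-\theta\beta\bar\Psi-(1+\theta)G^\top AG+\|AG\|^2+\theta(2+\beta)\langle G,Av\rangle-\theta^2\langle G,v\rangle.\end{aligned}$$
We have $\|AG\|^2\le0.1\,G^\top AG$ and $3\theta|\langle G,Av\rangle|\le0.9\,G^\top AG+2.5\,\theta^2v^\top Av$. The right side is thus at most $-\theta(\beta-2.5\theta-\frac1{12})\bar\Psi\le-\frac34\theta\bar\Psi$.

Let $\varphi(s)=\Psi[\eta\nabla f(x_j+sv),v]$. Then
$$\varphi'(\tau_j)=\langle2G+\theta v,\eta\nabla^2f(y_j)v\rangle\le2\langle G,Av\rangle+\theta v^\top Av+\tfrac\theta4\|G\|^2+O(\theta^3\|v\|^2).$$
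It follows that $\tilde\Psi+\frac\theta2\bar\Psi\le\varphi(\tau_j)-\varphi'(\tau_j)+O(\theta^3\|v\|^2)$. Also $\tilde\Psi\le\frac{13}{12}(1.2\|G\|^2+2v^\top Av)\le\frac{13}6\bar\Psi$. Hence
$$0\le(1+\theta/10)^2\tilde\Psi\le\varphi(\tau_j)-\varphi'(\tau_j)+O(\theta^3\|v\|^2).\tag{5}$$

*The actual step.* If $x_{j+1}\in\mathbb B$, the pair $(\eta\nabla f(x_{j+1}),v_{j+1})$ differs from $((I-A)G,\beta(v-G))$ by $O(\theta^2\|G\|+\|\eta\zeta_j\|)$. Young's inequality for the form $\Psi$ gives
$$\Psi[\eta\nabla f(x_{j+1}),v_{j+1}]\le(1+\theta/10)\tilde\Psi+O(\theta^3\|G\|^2+n\|\eta\zeta_j\|^2).\tag{6}$$

Set $\Psi_{t,j}=\Psi[\eta\nabla f(x_j),v_j]$ if the curvature condition holds at $x_t$ and the path from $x_t$ to $x_j$ stays in $\mathbb B$. Otherwise set $\Psi_{t,j}=0$. Apply Lemma 5 given $\mathcal F_j$, with $s_*$ the time at which the flight leaves $\mathbb B$. Inequalities (5) and (6) cover the case $\tau_j<s_*$, including when $x_{j+1}\notin\mathbb B$. The case $\tau_j\ge s_*$ follows from $\varphi\ge0$. We obtain
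$$(1+\theta/10)\,\mathbb E\Psi_{t,j+1}\le\mathbb E\Psi_{t,j}+D_j,\qquad D_j=O\big(\theta^3\,\mathbb E[b_j^2+\|\eta\nabla f(y_j)\|^2]+n\eta^2\bar\sigma^2\big).$$

*Summation.* We have $(1+\theta/10)^{-N'}\le\theta^2$ and $\Psi_{t,t}=O(b_t^2+\|\eta\nabla f(y_t)\|^2)$. Iterate the recursion, sum over $t$, and use Corollary 7:
$$\sum_{t=0}^T\mathbb E\Psi_{t,t+N'}\le\theta^2\sum_{t=0}^T\mathbb E\Psi_{t,t}+10n\sum_{j<T+N'}D_j=O\big(\theta^4R^2Q_{T+N'}+(T+N')n^2\eta^2\bar\sigma^2\big).$$
On $\mathcal B_t$ we have $\Psi_{t,t+N'}\ge\frac{11}{12}(\eta\epsilon)^2=\Theta(\theta^4R^2)$. Markov's inequality completes the proof. ∎

### B.2 Proof for the negative-curvature scenario

**Proof of Lemma 10.** Condition on $\mathcal F_t$ and relabel time $t$ as $0$, so that $v_0$ is now arbitrary. Let $\mathbf e$ be a unit eigenvector for $\lambda_{\min}(\nabla^2f(x_0))$, and write $\Lambda=\Lambda_{0,N}$.

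**Step 1: the coupling.** Start a second, primed run from $(x_0,v_0)$, using the same $\tau_t$ and $f_t$. Write $a_t=x_t'-x_t$ and $w_t=v_t'-v_t$. Define
$$H(x,x')=\eta\int_0^1\nabla^2f\big((1-c)x+cx'\big)\,dc.$$
Let $\hat H_t$ be the same integral for $f_t$ at $(y_t,y_t')$. Both matrices have norm at most $1/20$. Before Gaussian noise and friction are applied, the differences evolve as
$$a^-=a_t+\tau_tw_t,\qquad a^+=a^--\hat H_ta^-,\qquad w^+=w_t-\hat H_ta^-.$$
Let $u^+=a^+/\|a^+\|$, with $u^+=\mathbf e$ if $a^+=0$. Give the primed run the noise
$$\xi_t'=\xi_t-\frac{h_t}\eta u^+,\qquad h_t=h\,\mathbf 1\{t<n\},\qquad h=\frac{\eta\sigma}{10\sqrt n}=\frac{\eta\delta\epsilon}{10d}.$$
Then
$$a_{t+1}=a^++h_tu^+,\qquad w_{t+1}=\beta(w^++h_tu^+).\tag{7}$$
In particular, $a_1=h\mathbf e$ and $w_1=\beta h\mathbf e$.

By induction, the shift at time $t$ is a function of $(\tau_j,f_j)_{j\le t}$ and $(\xi_j')_{j<t}$. Given these variables, $\xi_t'$ is Gaussian with covariance $\sigma^2I$ and a mean of norm $h_t/\eta$. By the chain rule, the relative entropy of the primed driving sequence with respect to the original one is $nh^2/(2\eta^2\sigma^2)=1/200$. Pinsker's inequality yields
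$$\mathbb P(\Lambda'\ge R)\le\mathbb P(\Lambda\ge R)+1/20.\tag{8}$$

**Step 2: a supermartingale for the direction.** Follow both runs simultaneously through their flights and gradient steps. From time $1$ on, evaluate (4) at their current differences, with $H$ taken at their current positions. Put $\alpha_t=\|\hat H_t-H(y_t,y_t')\|$ and
$$\Gamma=\eta\rho\cdot(\text{combined length of the two paths so far})+5\sum_{\text{completed steps }j}\alpha_j.$$
The map $H$ is $(\eta\rho/2)$-Lipschitz in each argument, and $Y$ is $2$-Lipschitz in $H$. So the change in $Y$ caused by moving the arguments of $H$ is at most the increase in the first term of $\Gamma$. Moreover, $\lambda_{\min}(H)\le-\bar\gamma/2+\Gamma/2$.

Let
$$Y_*=\bar\gamma/5\le1/100,\qquad\Gamma_*=\bar\gamma/20,\qquad M=Y+\Gamma_*-\Gamma.$$
Stop at the first moment when $\Gamma\ge\Gamma_*$ or $M\ge Y_*$. From then on, freeze $M$ at $0$ if $\Gamma\ge\Gamma_*$ held at that moment, and at $Y_*$ otherwise. Thus $0\le M\le Y_*$ always.

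For any matrix with $\lambda_{\min}(H)\le-\bar\gamma/2+\Gamma_*/2$ and $Y<Y_*$,
$$-\lambda-\|p\|^2=-\lambda_{\min}(H)-Y>\bar\gamma/4>Y.\tag{9}$$
In particular, (9) holds before stopping.

We show by induction that $a\ne0$ and $0\le m\le5/4$ before stopping, and that $(M_t)_{t\ge1}$ is a supermartingale. At time $1$ we have $u=\mathbf e$, $p=0$ and $m=\beta$. Also $Y\le\Gamma$, so $M_1\le\Gamma_*$. Now suppose that the process has not stopped by time $t$.

*Flight.* Let $\varphi(s)$ be the value of $Y+\Gamma_*-\Gamma$ after a flight of duration $s$. Let $s_*$ be the first $s$ at which a stopping condition holds. Both are $\mathcal F_t$-measurable.

Lemma 11 gives $a\ne0$ and $m\ge0$ along the flight. Together with the Lipschitz bound above, it gives $\varphi'\le\psi$ almost everywhere. For $s<s_*$ we have $dm/ds=\|p\|^2-m^2\le1/100-m^2$, so $m\le5/4$ persists and $\psi$ is bounded. If $\tau_t\ge s_*$, then $M_{t+1}\le\varphi(s_*)$.

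*Gradient step.* Suppose $\tau_t<s_*$, and let $Y,\psi,\Gamma$ denote the values at the end of the flight. We claim that
$$M_{t+1}\le\varphi(\tau_t)-\psi.\tag{10}$$
By (9), Lemma 12 applies with the matrix $H(y_t,y_t')$, and its first part shows $Y-\psi\ge0$. The right side of (10) is therefore nonnegative, which settles the case $\Gamma_{t+1}\ge\Gamma_*$.

Otherwise $\Gamma+5\alpha_t<\Gamma_*$. Replacing $H(y_t,y_t')$ by $\hat H_t$ changes $\lambda_{\min}$ by at most $\alpha_t$, changes $Y$ by at most $2\alpha_t$, and changes $\psi$ by at most $2\alpha_t\|p\|\le\alpha_t$. Since $Y+2\alpha_t\le\varphi(\tau_t)<Y_*$, inequality (9) holds for $\hat H_t$ too. Lemma 12 gives
$$Y(a^+,w^+,\hat H_t)\le Y-\psi+3\alpha_t,\qquad a^+\ne0,\qquad0\le m^+\le5/4.$$

The update (7) preserves the direction $u^+$ and multiplies $p^+$ by a number in $[0,1]$. It replaces $m^+$ by $\beta$ times a convex combination of $m^+$ and $1$. Hence it does not increase $Y$, and it preserves $0\le m\le5/4$.

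Finally, replacing $\hat H_t$ by $H(x_{t+1},x_{t+1}')$ increases $Y$ by at most
$$2\alpha_t+\eta\rho\big(\|x_{t+1}-y_t\|+\|x_{t+1}'-y_t'\|\big).$$
Altogether $Y_{t+1}\le Y-\psi+\Gamma_{t+1}-\Gamma$, which proves (10).

Lemma 5 now gives $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t$. Consequently
$$\mathbb P(M_N=Y_*)\le\Gamma_*/Y_*=1/4.\tag{11}$$

**Step 3: growth of the difference.** Let $t\ge1$, and suppose that the process has not stopped by time $t+1$. Lemma 11, Lemma 12(ii), (7) and (9) give
$$r_{t+1}\ge r_t+\tau_t\omega_t,\qquad\omega_{t+1}\ge\beta\big(\omega_t+\tfrac5{21}\bar\gamma r_t+h_t\big)\ge\beta\omega_t+16\theta^2r_t+\beta h_t.$$
Put $Z_t=\omega_t+4\theta r_t$. Then $Z_1\ge\beta h$ and
$$Z_{t+1}\ge\Phi_tZ_t+\beta h_t,\qquad\Phi_t=1-\theta+4\theta\min(\tau_t,1).$$
If the process has not stopped by time $N$, it follows that
$$\sum_{t=N-n}^{N-1}Z_t\ge\beta hS,\qquad S=\sum_{t=N-n}^{N-1}\ \sum_{j=0}^{n-1}\ \prod_{i=j+1}^{t-1}\Phi_i.\tag{12}$$

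The $\Phi_i$ are independent. Using $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we get
$$\mathbb E\Phi_i^{-1}\le1-(3-4/e)\theta+18\theta^2\le1-\theta.$$
Each of the $n^2$ products in $S$ has at least $N-2n$ factors. Its reciprocal therefore has mean at most $e^{-(\chi-2)}\le\delta/d$. The arithmetic–harmonic mean inequality gives $\mathbb ES^{-1}\le\delta/(dn^2)$, and so
$$\mathbb P\big(S\le dn^2/(4\delta)\big)\le1/4.\tag{13}$$

**Step 4: conclusion.** Since $f_t$ is independent of $(y_t,y_t')$, condition (3) gives $\mathbb E\alpha_t\le\bar\gamma/(1600N)$. Thus
$$\mathbb P\Big(5\sum_{t<N}\alpha_t\ge\bar\gamma/40\Big)\le1/8.\tag{14}$$
With probability at least $3/8$, none of the events in (11), (13) and (14) occurs. Suppose that this is the case and that $\Lambda,\Lambda'<R$.

Then $\Gamma<2\eta\rho R+\bar\gamma/40=\Gamma_*$ up to time $N$, so the process has not stopped. By (2), $hn^2\ge640R\delta/d$. Hence the sum in (12) exceeds $160\beta R$.

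On the other hand, $r_t<2R$ for $t\le N$, and $\sum_{t=1}^{N-1}\omega_t\le\sum_{t<N}(\|v_t\|+\|v_t'\|)<2R$. The same sum is therefore less than $2R+4\theta n\cdot2R=10R$, a contradiction.

We conclude that $\mathbb P(\Lambda\ge R)+\mathbb P(\Lambda'\ge R)\ge3/8$. The same argument has slack in (13): the contradiction needs only $S>dn^2/(32\delta)$, which gives a sum exceeding $20\beta R>10R$. This weaker condition fails with probability at most $1/32$. Using it in place of (13),
$$\mathbb P(\Lambda\ge R)+\mathbb P(\Lambda'\ge R)\ge1-\tfrac14-\tfrac1{32}-\tfrac18>\tfrac12.$$
By (8), $\mathbb P(\Lambda\ge R)\ge(\frac12-\frac1{20})/2>\frac16$. ∎

### B.3 Proof of Theorems 1–3

Lemma 10 and Corollary 7 give
$$\sum_{t=0}^T\mathbb P\big(\lambda_{\min}(\nabla^2f(x_t))\le-\gamma/2\big)\le6\sum_{t=0}^T\mathbb P(\Lambda_{t,N}\ge R)=O(\chi^2Q_{T+N}).\tag{15}$$

**Theorem 1.** Condition (3) holds with $\bar\sigma^2=d\sigma^2=\delta^2n\epsilon^2/d$. Since $\chi^2\delta/d=O(1)$,
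$$\bar\sigma^2=O(\delta n\epsilon^2/\chi^2).\tag{16}$$
If $\lambda_{\min}(\nabla^2f(x_t))>-\gamma/2$ and $\|z_t-x_t\|\le R$, then $\lambda_{\min}(\nabla^2f(z_t))>-\gamma$. By (15), (16) and Lemma 8, the expected number of $t\le T$ for which $z_t$ is not an $\epsilon$-SOSP is at most
$$n+O(\chi^2Q_{T+N})=O\big(n+\chi^2T_\star+\delta(T+N)\big)=O(\chi^2T_\star+\delta T).$$
Here we used $n=O(T_\star)$. Finally, $\chi=O(\log(d/\delta))$. ∎

**Theorem 2.** Now $\chi=\lceil\log(dn^2/\delta)\rceil+2=O(\log(d\kappa/\delta))$ and $N'=O(\chi n)$. Condition (3) holds with $\bar\sigma^2=\delta^2\epsilon^2/(n^3d)$. So (16) still holds, and $n^2\bar\sigma^2/\epsilon^2\le\delta$.

If $t\ge N'$ and $x_t$ is not an $\epsilon$-SOSP, then at least one of the following occurs:

- $\lambda_{\min}(\nabla^2f)\le-\gamma/2$ at $x_t$ or at $x_{t-N'}$;
- $\Lambda_{t-N',N'}\ge R$;
- the event $\mathcal B_{t-N'}$.

By (15), Corollary 7 and Lemma 9 respectively, each has expected count $O(\chi^2T_\star+\delta T)$. The first $N'$ iterations contribute $O(\chi T_\star)$. ∎

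**Theorem 3.** It suffices to verify (3) and (16). The first term in the bound on $B$ gives (16) for $\bar\sigma^2=d\sigma^2+\sigma_g^2/B$.

Dominated convergence gives $\mathbb E\nabla^2F=\nabla^2f$. For independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le2\ell$, the matrix Hoeffding inequality [13, Theorem 1.3] gives
$$\mathbb P\Big(\Big\|\frac1B\sum_{i=1}^BX_i\Big\|\ge s\Big)\le2d\,e^{-Bs^2/(32\ell^2)}.$$
Integrating, $\mathbb E\|\nabla^2f_t(x)-\nabla^2f(x)\|=O(\ell\sqrt{\chi/B})$. This is at most $\gamma/(1600\chi n)$ once $B$ exceeds a sufficiently large multiple of $\kappa^3\chi^3$. ∎

**Corollary 4.** For part 1, divide the counting bound by $T$. In part 2, the expected number of bad indices in one run is at most $T/4$. By Markov's inequality, a run has at least $T/2$ bad indices with probability at most $1/2$, and the runs are independent. ∎

## Appendix C: Auxiliary Lemmas

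Both lemmas are deterministic and use the notation (4).

**Lemma 11 (Flight).** *Fix $w$ and $H$, and suppose $a\ne0$ and $m\ge0$. Along $a(s)=a+sw$ for $s\ge0$,*
$$r(s)\ge r+s\omega,\qquad\omega(s)\ge\omega,\qquad\frac{dm}{ds}=\|p\|^2-m^2,\qquad\frac{dY}{ds}=\psi.$$

*Proof.* The function $r(s)$ is convex with derivative $\omega(s)$, which gives the first two claims. Differentiating gives $du/ds=p$ and $dm/ds=\|w\|^2/r^2-2m^2=\|p\|^2-m^2$. In particular, $d\lambda/ds=2\langle Hu,p\rangle$. Finally,
$$\|p\|^2=\frac{\|a\|^2\|w\|^2-\langle a,w\rangle^2}{r^4}.\tag{17}$$
The numerator is constant along the flight, so $d\|p\|^2/ds=-4m\|p\|^2$. ∎

**Lemma 12 (Gradient step).** *Suppose $a\neq0$, $\|H\|\le1/20$, $0\le m\le5/4$ and $Y\le-\lambda$. Mark by $+$ the quantities (4) for $a^+=a-Ha$, $w^+=w-Ha$ and the same $H$. Then:*

- *(i) $Y^+\le Y-\psi$;*
- *(ii) $r^+\ge r$ and $\omega^+\ge\omega+\frac{20}{21}(-\lambda-\|p\|^2)\,r$;*
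- *(iii) $0\le m^+\le5/4$.*

*Proof.* By homogeneity, take $r=1$. The hypothesis gives $-\lambda\ge\|p\|^2\ge0$. Let $q=Hu-\lambda u$, which is orthogonal to $u$. Then
$$a^+=(1-\lambda)u-q,\qquad w^+=(m-\lambda)u+p-q,\qquad w^+-a^+=(m-1)u+p.$$
Put $\nu=\|a^+\|^2=(1-\lambda)^2+\|q\|^2$ and $\iota=1-1/\nu$. We have $1\le\nu\le(21/20)^2$, so $r^+\ge r$ and $0\le\iota\le1/10$.

(i) The Rayleigh quotient satisfies
$$\lambda^+-\lambda=\frac{-2(1-\lambda)\|q\|^2+q^\top(H-\lambda I)q}\nu\le-\frac{39}{20\nu}\|q\|^2\le-\frac74\|q\|^2.$$
The numerator in (17) is unchanged when $w^+$ is replaced by $w^+-a^+$. Therefore
$$\nu^2\|p^+\|^2=\nu\|p\|^2+(1-m)^2\|q\|^2-2(1-\lambda)(1-m)\langle q,p\rangle-\langle q,p\rangle^2.$$
Let $k=(1-\lambda)/\nu^2\in[\nu^{-2},1]$ and $c=1-k+km$. Since $1-\nu^{-2}\le2\iota$, we have $0\le c\le2\iota+m$. Using $\psi=2\langle q,p\rangle-4m\|p\|^2$, we obtain
$$Y^+-Y+\psi\le-(\iota+4m)\|p\|^2+2c\langle q,p\rangle+\big((1-m)^2-\tfrac74\big)\|q\|^2.$$
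Young's inequality gives $2c\langle q,p\rangle\le(\iota+4m)\|p\|^2+(4\iota+m/4)\|q\|^2$. On $[0,5/4]$ we have $m/4+(1-m)^2\le1$. Hence
$$Y^+-Y+\psi\le\big(\tfrac25+1-\tfrac74\big)\|q\|^2\le0.$$

(ii) We have $\langle a^+,w^+\rangle=(1-\lambda)(m-\lambda)-\langle q,p\rangle+\|q\|^2$ and $\sqrt\nu\le1-\lambda+\|q\|^2/2$. Thus
$$\langle a^+,w^+\rangle-m\sqrt\nu\ge-\lambda(1-\lambda)+\tfrac38\|q\|^2-\|q\|\|p\|\ge-\lambda-\|p\|^2\ge0.$$
Dividing by $\sqrt\nu\le21/20$ proves (ii). It also shows that $m^+\ge0$.

(iii) Let $P=H-\lambda_{\min}(H)I$, so that $0\preceq P\preceq I/10$. Since $q$ is the component of $Pu$ orthogonal to $u$,
$$\|q\|^2\le\|Pu\|^2\le\frac{\lambda-\lambda_{\min}(H)}{10}.$$
It follows that $\|q\|\|p\|\le Y/(2\sqrt{10})\le-\lambda/6$. Finally,
$$\nu(m^+-1)=\langle a^+,w^+-a^+\rangle=(1-\lambda)(m-1)-\langle q,p\rangle\le\frac{1-\lambda}4-\frac\lambda6\le\frac{(1-\lambda)^2}4\le\frac\nu4.\qquad∎$$
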